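# Exact Maximum Inner Product Search without a Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit methods for Maximum Inner Product Search (MIPS) need no preprocessing. They are reported to be fast even on pure noise, where their guarantees promise no saving. We determine exactly how much can be saved there. For $n$ Gaussian vectors, we find the asymptotically optimal tradeoff between the number of entries read and the probability of returning the exact maximizer, over all adaptive algorithms. The curve is given by Samuels' function from the best-choice problem. For a Gaussian query, the optimal speedup has order $\ln n\,\ln\ln n$, and every algorithm based on the usual bandit reduction loses a factor $2\ln\ln n$. The gain does not require random data. For every dataset with small coordinates and Gaussian width $w$, a random query can be answered exactly with a speedup of order $w^2\ln w$, and this order is optimal.

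## Introduction

In *Maximum Inner Product Search* (MIPS), we receive vectors $\mathcal S=\{v_1,\dots,v_n\}\subset\mathbb R^N$ and a query $q$. We must find the *winner*, a vector with the largest *score* $Z_i=q^Tv_i$. Exhaustive search reads all $nN$ entries. Liu, Wu, and Mozafari (2019) proposed to read fewer by treating each vector as a bandit arm, whose pulls reveal randomly chosen terms of its score. They called this setting Multi-Armed Bandit with Bounded Pulls (MAB-BP). Their algorithm, BoundedME, needs no index.

**Motivation I: Speedup on Pure Noise.** Liu et al. report that BoundedME keeps a high precision at large speedups on i.i.d. Gaussian data. Their theory does not explain this. For an independent query with coordinates of order one, the two best normalized scores $Z_i/N$ differ by about $1/\sqrt{N\ln n}$. At that accuracy $\epsilon$, their bound $O(n\sqrt N/\epsilon)$ exceeds $nN$. How much faster than exhaustive search can *any* algorithm be when no vector is related to the query?

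**Motivation II: The Price of the Reduction.** An MAB-BP algorithm chooses the vector, and chance chooses the coordinate. A MIPS algorithm may choose both. We ask how much this freedom is worth, and whether it helps on data about which almost nothing is assumed.

**Table 1.** Reads needed for the exact winner, with Gaussian data, a Gaussian query and a fixed error probability $\delta$. The constant $C=C(c)$ is defined in (3), with $c$ chosen so that $P(c)=1-\delta$. No method listed uses preprocessing.

| Method | Reads | Notes |
|---|---|---|
| BoundedME (Liu et al. 2019) | $O(nN)$ | From the published guarantee |
| BanditMIPS (Tiwari et al. 2022) | $O(nN)$ | From the published guarantee |
| Best possible bandit algorithm (Corollary 1) | $\sim C\,nN/\ln n$ | Upper and lower bound |
| Sweep (Theorems 1 and 2) | $\sim C\,nN/(2\ln n\ln\ln n)$ | Optimal among all algorithms |
| Abandon (Theorem 4) | $\le(1+o(1))\ln(1/\delta)\,nN/(w^2\ln w^2)$ | Also valid for fixed datasets; here $w^2\sim2\ln n$ |

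**Our Approach.** Although nothing is planted, the winner's partial sums drift upward, because they must end near the maximum. A sequential test can detect this drift early. For the lower bound, we show that no algorithm can discover a fraction $1-y$ of the high-scoring vectors at a normalized cost below $\ln(1/y)$. What remains is an optimal stopping problem, which we solve. For fixed datasets, we show that the winner's centered partial sums fluctuate no more than a Brownian bridge, however the vectors are correlated.

Our contributions are as follows.

- We determine the limiting tradeoff between success probability and reads on Gaussian data, both for constant and for polynomially small error probability.
- We compute the loss caused by the bandit reduction. It is a factor $1$ for sign queries, $3$ for uniform queries, and $2\ln\ln n$ for Gaussian queries.
- We give an algorithm for arbitrary datasets with small coordinates. Its cost has the optimal dependence on the Gaussian width, up to a factor that tends to $1$ as $\delta\to0$.

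## Related Work

### Partial Reading in MIPS

BanditMIPS (Tiwari et al. 2022) spends about $\min\{N,\Delta^{-2}\ln n\}$ reads on an arm with normalized gap $\Delta$. On noise, a typical arm has $\Delta^2\asymp(\ln n)/N$, so this is of order $N$.

Favoring large query coordinates is an established idea. It appears in BOND (de Vries et al. 2002), in $\ell_2$ sampling (Clarkson, Hazan, and Woodruff 2012) and in a variant of BanditMIPS. Gao and Long (2023) abandon distance computations by hypothesis tests, after rotating the data.

Two works are closest to our extra logarithmic factor. Pham (2021) projects the data randomly and uses the extreme coordinates of the projected query. His guarantee assumes a gap between the winner and every other vector. Balasubramanian, Bhandari, and Kasiviswanathan (2026) prove a logarithmic gain from query-dependent reading, tight up to a factor $\pi/2$, for estimating one inner product from a designed encoding. Both preprocess the data. We read raw entries, assume no gap, and bound the cost of the whole search from both sides.

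### Bandits and Optimal Stopping

The sharper bandit bounds of Karnin, Koren, and Somekh (2013) charge a typical arm about $N\ln\ln N/\ln n$ pulls in our setting. A saving of roughly $\ln n$ could therefore be anticipated. Corollary 1 shows that no bandit method can save more.

Our tests are those of Wald (1945). Chandrasekaran and Karp (2014) always advance the candidate with the largest likelihood ratio to find a biased coin, and Sweep is a batched form of that rule. The function $P$ in (3) was found by Samuels (1982) for the full-information best-choice problem, whose limiting value is $P(0.804\ldots)=0.580\ldots$; see Gnedin (1996) for its Poisson formulation. That problem has no recall and no reading cost, and it singles out one value of $c$. In ours, each $c>0$ gives a point of the optimal curve.

For fixed datasets we use Lindeberg replacement with a soft maximum (Chatterjee 2006; Chernozhukov, Chetverikov, and Kato 2013). We also use the perturbation idea behind multiple-peak theorems (Chatterjee 2014).

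## MIPS as a Race between Random Walks

An algorithm knows $q$ and reads entries $v_{ij}$ adaptively, possibly using randomness. Its cost is the expected number of entries read. In a *bandit algorithm*, the coordinates of each vector arrive in a uniformly random order that is independent of the data. The orders may be shared between vectors. This class contains all MAB-BP algorithms.

*Gaussian data* means that the $v_{ij}$ are i.i.d. $\mathcal N(0,1)$ and independent of $q$. For such data we normalize $\|q\|_2=1$ and, unless stated otherwise, sort so that $q_1^2\ge\dots\ge q_N^2$. The *energy* of a set of coordinates is the sum of their $q_j^2$. Partial scores then evolve as Brownian motions, with energy as time. Put

$$\Lambda(m)=\sum_{j\le m}q_j^2,\qquad \theta=\sqrt{2\ln n},\qquad \ell=\ln\ln n,$$

and let $\bar\Phi$ be the standard normal tail. Limits are taken as $n\to\infty$, with $N$ and $q$ depending on $n$.

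We say that $q$ has **peak factor** $\kappa\in[1,\ln n]$ if

$$\max_j q_j^2\le(\ln n)^{-3}\tag{1}$$

and $Nq_j^2=(1+o(1))\kappa$ uniformly over the $j$ with $\ell^{-2}\le\Lambda(j)\ln n\le\ell^2$. Since the $q_j^2$ are sorted, this implies

$$\begin{aligned}\Lambda(m)&\le(1+o(1))\,\kappa m/N+o(1/\ln n)&&\text{for all }m,\\ m&\le(1+o(1))\,N\Lambda(m)/\kappa&&\text{if }\Lambda(m)\le\ell^2/\ln n.\end{aligned}\tag{2}$$

All proofs are in Appendix A.

**Lemma 1.** *Let $N\ge\ln^4n$, and let $q$ be a normalized vector of i.i.d. coordinates. With probability $1-o(1)$, its peak factor is $1$ for random signs, $3$ for the uniform law on $[-1,1]$, and $2\ln\ln n$ for the standard normal law.*

For $c>0$, let $E_1(c)=\int_0^1e^{-c/y}\,dy/y$ and $E_2(c)=\int_0^1e^{-c/y}\,dy=e^{-c}-cE_1(c)$ be the usual exponential integrals. Define

$$C(c)=e^cE_1(c),\qquad P(c)=e^{-c}+(e^c-1-c)E_1(c)=E_2(c)+(1-e^{-c})C(c).\tag{3}$$

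We have $P'=(1-e^{-c})C'<0$, and $P$ decreases from $1$ to $0$. If $P(c)=1-\delta$, then $C(c)=\ln(1/\delta)-0.577\ldots+o(1)$ as $\delta\to0$.

| $c$ | 1 | 0.5 | 0.2 | 0.1 | 0.01 |
|---|---|---|---|---|---|
| Success probability $P(c)$ | 0.525 | 0.690 | 0.845 | 0.914 | 0.990 |
| Cost $C(c)$ | 0.596 | 0.923 | 1.493 | 2.015 | 4.079 |

## Sweep: An Optimal Algorithm for Gaussian Data

### The Sweep Algorithm

After $m$ reads of $v_i$, the log-likelihood ratio of drift $\theta$ against drift $0$ is

$$X_i(m)=\theta\sum_{j\le m}q_jv_{ij}-\tfrac12\theta^2\Lambda(m).$$

Sweep pauses a vector when $X_i$ falls to a level $-u$, and it lowers that level gradually. It stops earlier if it has already found an unusually high score.

**Algorithm 1: Sweep**, with parameter $c>0$.

1. Set $m_i=0$ for every $i$.
2. For $u=1/\ell,\,2/\ell,\dots$:
   - For each $i$, while $m_i<N$ and $X_i(m_i)>-u$, read the next entry of $v_i$ and increase $m_i$ by one.
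   - If some fully read vector has $n\bar\Phi(Z_i)\le ce^u$, return the best fully read vector.

Put $x_i=n\bar\Phi(Z_i)$, which is uniform on $(0,n)$, and $D_i=-\min_{0\le m<N}X_i(m)$. The vector $v_i$ is fully read by the end of sweep $u$ exactly when $D_i<u$.

**Lemma 2.** *Assume (1), with the coordinates in any order. Then $\mathbb P[D_1<u\mid x_1=x]=1-e^{-u}+o(1)$, uniformly over $u\ge0$ and $1/\ln n\le x\le\ln^2n$.*

**Theorem 1.** *Fix $c>0$, and let $q$ have peak factor $\kappa$. On Gaussian data, Sweep returns the winner with probability at least $P(c)-o(1)$, at cost at most*

$$(C(c)+o(1))\,\frac{nN}{\kappa\ln n}.$$

### A Matching Lower Bound

We begin with a stopping problem in which later observations cost more.

**Lemma 3.** *Observe $G\ge1$ i.i.d. continuous random variables in turn. Let $J$ be the position of the largest, and let $k\in\{0,\dots,G\}$ be a stopping time. For every $c>0$,*

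$$\mathbb P[J\le k]\le E_2(c)+\frac1G+(1-e^{-c})\,\mathbb E\sum_{j=0}^{k-1}\frac1{G-j}.$$

The main step reduces every reading strategy to this problem.

**Lemma 4.** *Fix $c>0$ and assume (1). Suppose an algorithm finds the winner of Gaussian data with probability $p$. Let $T$ be the energy it reads, summed over all vectors. Then, uniformly over algorithms,*

$$p\le E_2(c)+(1-e^{-c})\,\frac{\ln n}{n}\,\mathbb ET+o(1).$$

**Theorem 2.** *Fix $c>0$, and let $q$ have peak factor $\kappa$. On Gaussian data, an algorithm of cost $\rho\,nN/(\kappa\ln n)$ succeeds with probability at most*

$$P(c)+(1-e^{-c})(\rho-C(c))+o(1).$$

*In particular, success probability $P(c)-o(1)$ requires $\rho\ge C(c)-o(1)$.*

**Corollary 1.** *Assume (1). On Gaussian data, the optimal cost of a bandit algorithm with success probability $P(c)-o(1)$ is $(C(c)+o(1))\,nN/\ln n$. Thus the reduction to MAB-BP loses exactly the peak factor.*

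A constant-factor saving remains even when errors must be very rare.

**Theorem 3.** *Fix $a>0$. Suppose $\Lambda(\lfloor bN\rfloor)\to\Lambda_\infty(b)$ for every $b\in[0,1]$, where $\Lambda_\infty$ is continuous and strictly increasing. On Gaussian data, the optimal cost for error probability $n^{-a}$ is*

$$\Big(\Lambda_\infty^{-1}\big(\tfrac a{1+a}\big)+o(1)\Big)\,nN.$$

**Remark 1.** For error probability $1/n$, one must read half of the entries for a sign query, but only $12.4\%$ of them for a Gaussian query.

## Abandon: An Algorithm for Fixed Datasets

We now change the normalization. The dataset is deterministic and lies in the unit ball, and $q\sim\mathcal N(0,I_N)$ is unsorted. Define

$$h(q)=\max_iq^Tv_i,\qquad w=\mathbb Eh(q),\qquad \gamma=\sum_{j=1}^N\max_i|v_{ij}|^3.$$

Here $w\le\sqrt{2\ln n}$ is the Gaussian width. We assume

$$w\to\infty,\qquad \gamma\le(\ln n)^{-20}.\tag{4}$$

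The second condition holds for every dataset in $[-1,1]^N/\sqrt N$ once $N\ge\ln^{40}n$. Clusters, duplicates and arbitrarily small gaps are all allowed.

Let $K=\lceil\ln^3n\rceil$ and $t_k=k/K$. For a standard normal $g$, define $s_k$ by $\mathbb E[g^2\mathbf 1\{|g|>s_k\}]=t_k$. Put

$$S_i(k)=\sum_{j:\,|q_j|>s_k}q_jv_{ij},\qquad b_i=\big(S_i(k)-t_kZ_i\big)_{k=1}^K.$$

### A Bridge Inequality for the Winner

The winner depends on $q$, and so does the reading order. The winner could therefore tend to look poor on the first coordinates read. The next lemma rules this out.

Call a $C^3$ function $Y:\mathbb R^K\to[0,1]$ *$D$-smooth* if its $r$-th derivative along every direction $e$ with $\|e\|_\infty\le1$ is at most $D^r$ in absolute value, for $r=1,2,3$.

**Lemma 5.** *Assume (4), and let $i^*$ be the first index of a winner. Let $Y$ be $(\ln n)^{0.6}$-smooth, and let $B$ be a standard Brownian bridge. Then*

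$$\mathbb EY(b_{i^*})\le\sup_{0\le\sigma\le1}\mathbb EY\big(\sigma B(t_1),\dots,\sigma B(t_K)\big)+o(1).$$

### The Abandon Algorithm

The algorithm does not know $w$. It estimates $w$ from a small sample, which works because many vectors come close to winning.

**Lemma 6.** *Fix $0<\epsilon<1/3$ and let $w\to\infty$. With probability $1-e^{-\Omega(w^2)}$, at least $w^5$ vectors have score at least $(1-\epsilon)w$.*

**Algorithm 2: Abandon**, with parameter $0<\delta<1$.

1. Read whole vectors in a random order. Stop when none remain, or when the number $i$ read and their best score $\hat\theta$ satisfy $\hat\theta>0$ and $i\hat\theta^4\ge n$.
2. For each remaining $v_i$, compute $S_i(1),S_i(2),\dots$ in turn. Abandon $v_i$ as soon as $S_i(k)\le\hat\theta t_k/2-\ln(1/\delta)/\hat\theta$.
3. Return the best fully read vector.

**Theorem 4.** *Fix $\delta\in(0,1)$. For every sequence of datasets in the unit ball satisfying (4), Abandon returns an exact winner with probability at least $1-\delta-o(1)$, at cost at most*

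$$(1+o(1))\,\frac{\ln(1/\delta)}{w^2\ln w^2}\,nN.$$

*Probability and cost are averaged over the query and the algorithm's random order.*

**Corollary 2.** *No algorithm satisfies Theorem 4 with $\ln(1/\delta)$ replaced by a constant below $C(c)$, where $P(c)=1-\delta$.*

**Remark 2.** If the pairwise distances in $\mathcal S$ are bounded below by a constant, Sudakov's inequality gives $w^2=\Omega(\ln n)$. Every such dataset with $\gamma\le(\ln n)^{-20}$ therefore admits a speedup of order $\ln n\ln\ln n$.

## Conclusion

Exact MIPS can be accelerated without an index or a gap. On Gaussian data we found the optimal tradeoff and the exact loss caused by the bandit reduction. On fixed datasets with small coordinates, the Gaussian width gives a speedup of the same form.

The results are asymptotic, count reads, and concern the single best vector. The exponents in (4) are not optimized, and convergence to $\kappa=2\ln\ln n$ is slow. The best constant in Theorem 4 lies between $C(c)$ and $\ln(1/\delta)$, and we have not determined it.

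## A. Detailed Proofs

### Proof of Lemma 1

The sign case is immediate. In the uniform case, with high probability $\max_jNq_j^2\le3+o(1)$, and for each fixed $\epsilon>0$ the coordinates with $Nq_j^2\ge3-\epsilon$ carry energy bounded away from zero.

Now let $q=g/\|g\|$ with $g\sim\mathcal N(0,I_N)$. With high probability $\|g\|^2\sim N$ and $\max_jg_j^2=O(\ln N)$, which gives (1). For fixed $a>0$,

$$\mathbb E[g_1^2\mathbf 1\{g_1^2>a\ell\}]=(\ln n)^{-a/2+o(1)}.$$

By Markov's inequality, the coordinates with $g_j^2>(2+\epsilon)\ell$ carry energy below $\ell^{-2}/\ln n$ with high probability. By Chebyshev's inequality, with variance at most $3/N$, those with $g_j^2>(2-\epsilon)\ell$ carry energy above $\ell^2/\ln n$ with high probability. Let $\epsilon\to0$ slowly. ∎

### Proof of Lemma 2

Take any sequence of admissible values $x$, and let $z=\bar\Phi^{-1}(x/n)$. Then $z/\theta\to1$. Let $V$ be a standard Brownian motion and put $\tau_m=\theta^2\Lambda(m)$. Given $Z_1=z$, the sequence $X_1(m)$ has the law of

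$$V(\tau_m)+\mu_n\tau_m,\qquad \mu_n=\frac z\theta-\frac12-\frac{V(\theta^2)}{\theta^2}.$$

Almost surely $V$ is continuous and $V(\tau)/\tau\to0$, so $\mu_n\to1/2$. By (1), the mesh of the grid $(\tau_m)$ tends to zero, and its range tends to infinity. Hence the minimum over the grid converges almost surely to $\inf_\tau(V(\tau)+\tau/2)$, whose negative is exponential with mean one. The limit distribution function is continuous, so convergence is uniform in $u$. ∎

### Proof of Theorem 1

Integrating Lemma 2 gives, uniformly for $u\ge0$ and $0\le x\le\ln^2n$,

$$n\,\mathbb P[x_1\le x,\ D_1<u]=(1-e^{-u}+o(1))\,x+o(1).\tag{5}$$

*Success probability.* Suppose $x_1=x$ and $D_1=d$, and suppose no other pair $(x_i,D_i)$ lies in

$$\{(x',d'):x'\le x\}\ \cup\ \{(x',d'):d'<d,\ x'\le ce^d\}.$$

Then $v_1$ is the winner, and the algorithm does not stop at any level $u\le d$. It therefore completes $v_1$ and returns it.

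Put $y=e^{-d}$. By (5), the probability that the other pairs avoid this set tends to $\exp(-x-(1-y)(c/y-x)_+)$, uniformly for bounded $d$. Sum over the $n$ possible winners, and apply Lemma 2 and Fatou's lemma. The lower limit of the success probability is at least

$$\int_0^1\!\!\int_0^\infty e^{-x-(1-y)(c/y-x)_+}\,dx\,dy=\int_0^1\Big(\frac{e^c-1}y+1\Big)e^{-c/y}\,dy=P(c).$$

*Cost at a fixed level.* Let $m$ be the first index with $X_1(m)\le-u$, or $N$ if there is none. We have $\mathbb E\max_j|q_jv_{1j}|\le(3\sum_jq_j^4)^{1/4}=o(1/\theta)$ by (1). Optional stopping then gives

$$(\ln n)\,\mathbb E\Lambda(m)=-\mathbb EX_1(m)\le u+\theta\,\mathbb E\max_j|q_jv_{1j}|+\tfrac12\theta^2\max_jq_j^2=u+o(1).\tag{6}$$

Let $m'$ be the last index with $\Lambda(m')\le\ell^2/\ln n$. For $u\le\ell$,

$$\mathbb P[m>m']\le e^{u/2}\,\mathbb Ee^{X_1(m')/2}=e^{u/2-\theta^2\Lambda(m')/8}=o(\ln^{-2}n).$$

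Together with (2) and $\kappa\le\ln n$, this gives $\mathbb Em\le(1+o(1))(u+o(1))N/(\kappa\ln n)$, uniformly for $u\le\ell$.

*The final level.* Let $U$ be the level at which the algorithm would stop if $v_1$ were ignored. It is independent of $v_1$ and is at least the true stopping level. At each level $u$,

$$\mathbb P[U>u]=\big(1-\mathbb P[x_1\le ce^u,\ D_1<u]\big)^{n-1}.$$

By (5), this is $\exp(-c(e^u-1))+o(1)$ for bounded $u$, and it is at most $\exp(-ce^u/2)$ for $1\le u\le\ell$. Hence $\mathbb P[U>\ell]=n^{-\Omega(1)}$, and dominated convergence gives

$$\mathbb E\min(U,\ell)\to\int_0^\infty e^{-c(e^u-1)}\,du=C(c).$$

Condition on $U$, and charge $N$ reads when $U>\ell$. The expected number of reads of $v_1$ is at most $(C(c)+o(1))N/(\kappa\ln n)$. The same holds for every vector. ∎

### Proof of Lemma 3

We may take the variables to be uniform on $[0,1]$. Let $V_j$ be the maximum of the first $j$, raised to the power $G-j$, with $V_0=0$. Given the first $j$ variables, the probability that $J=j+1$ is $(1-V_j)/(G-j)$. Therefore

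$$\mathbb P[J\le k]-(1-e^{-c})\,\mathbb E\sum_{j<k}\frac1{G-j}=\mathbb E\sum_{j<k}\frac{e^{-c}-V_j}{G-j}\le\sum_{j<G}\frac{\mathbb E(e^{-c}-V_j)_+}{G-j}.$$

Since $\mathbb P[V_j\le x]=x^{j/(G-j)}$, we have $\mathbb E(e^{-c}-V_j)_+=\frac{G-j}Ge^{-cG/(G-j)}$. The right side thus equals $\frac1G\sum_{i=1}^Ge^{-cG/i}$. This is a Riemann sum of an increasing function bounded by one, so it is at most $E_2(c)+1/G$. ∎

### Proof of Lemma 4

Put $\lambda=1-e^{-c}$. We may assume $(\ln n)\,\mathbb ET/n\le1/\lambda$, since otherwise the claim is trivial. Fix large constants $A,M$ and a small constant $\eta>0$. Implied constants depend only on $c$.

Define $z$ by $\bar\Phi(z)=M/n$, so that $z\le\theta$ and $z\sim\theta$. Put $t=A/z^2$. Call a vector *good* if its score exceeds $z$, and let $G\sim\mathrm{Bin}(n,M/n)$ be the number of good vectors.

**Step 1: Opening vectors.** We modify the algorithm. When a read would take the energy read in a vector above $t$, we *open* that vector instead, which reveals its score. All later answers about it are simulated from their conditional law, using private randomness. We also open the output vector. The success probability is unchanged.

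Let $T_i\le t$ and $S_i$ be the final energy and partial score of the entries actually read in $v_i$. Put

$$W=\frac{z^2}{2n}\sum_iT_i,\qquad L_i=zS_i-\frac{z^2T_i}2.$$

Then $\mathbb EW\le(\ln n)\,\mathbb ET/n\le1/\lambda$. Optional stopping gives

$$\mathbb Ee^{L_i}=1,\qquad \mathbb E(zS_i)^2\le A,\qquad \mathbb E\Big(W+\frac1n\sum_iL_i\Big)^2\le\frac An.\tag{7}$$

Let $k$ be the number of good vectors opened, and let $r=(G-k)/G$, with $r=0$ if $G=0$.

**Step 2: Discoveries cost energy.** Let $I$ be the set of unopened indices with $|zS_i|\le\sqrt z$, and let $f=1-|I|/n$. By (1), each opened vector other than the output has $T_i\ge t/2$ for large $n$. So at most $4nW/A+1$ vectors are opened. With (7), this gives $\mathbb Ef=O(1/A)+o(1)$.

Put

$$y=\frac1n\sum_{i\in I}e^{L_i},\qquad \zeta=\Big|W+\frac1n\sum_iL_i\Big|+\frac1n\sum_{i\notin I}(L_i)_+.$$

Jensen's inequality, applied to the numbers $L_i\mathbf 1\{i\in I\}$, gives

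$$y+f\ge e^{-W-\zeta}\ge e^{-W}-\zeta.$$

By (7), Cauchy–Schwarz and $(x_+)^2\le2e^x$, we have $\mathbb E\zeta\le\sqrt{A/n}+\sqrt{2\,\mathbb Ef}$.

Given the transcript, the unopened vectors are good independently, with probabilities

$$\pi_i=\bar\Phi\Big(\frac{z-S_i}{\sqrt{1-T_i}}\Big).$$

For $i\in I$, the argument of $\bar\Phi$ is $(1+o(1))z$, and its square is $z^2-2L_i+o(1)$. The Gaussian tail asymptotic therefore gives $\pi_i=(1+o(1))(M/n)e^{L_i}$, uniformly over $I$.

Let $\Pi$ be the sum of $\pi_i$ over all unopened vectors. Then $\Pi/M\ge(1-o(1))y$, and $\mathbb Ey\le1$. Conditional independence gives $\mathbb E|G-k-\Pi|\le\sqrt{\mathbb E\Pi}\le\sqrt M$. Also $|(G-k)/M-r|\le|G-M|/M$, and $\mathbb E|G-M|\le\sqrt M$. Combining these bounds,

$$\mathbb E(e^{-W}-r)_+\le O(A^{-1/2}+M^{-1/2})+o(1).$$

Put $k'=\min\{k,\lfloor(1-\eta)G\rfloor\}$ and $H=\sum_{j<k'}1/(G-j)$. If $G\ge1$, then $1-k'/G\ge\max\{r,\eta\}$, and so

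$$H\le-\ln(1-k'/G)\le W+(e^{-W}-r)_+/\eta.$$

Thus $0\le H\le\ln(1/\eta)$, and

$$\mathbb EH\le\mathbb EW+O(A^{-1/2}+M^{-1/2})/\eta+o(1).\tag{8}$$

**Step 3: Early reads do not rank the good vectors.** Write $v_i=Z_iq+g_i$, where $g_i$ is orthogonal to $q$ and independent of $Z_i$. Consider a second experiment in which reads of a good vector are answered from $zq+g_i$. Opening it still reveals $Z_i$.

We compare the two experiments conditionally on all scores and on the private randomness. Suppose a vector has score $Z$, and its previous reads have energy $\tau$ and partial score $S$. An unread entry $j$ then has law

$$\mathcal N\Big(\frac{q_j(Z-S)}{1-\tau},\ 1-\frac{q_j^2}{1-\tau}\Big).$$

Replacing $Z$ by $z$ contributes Kullback–Leibler divergence

$$\frac{(Z-z)^2}2\Big(\frac1{1-\tau-q_j^2}-\frac1{1-\tau}\Big).$$

Along each good vector these terms telescope to at most $(Z_i-z)^2t/(2(1-t))$. Since $\mathbb E[(Z_i-z)^2\mid Z_i>z]=O(1)$, the total divergence is $O(Mt)=o(1)$. By Pinsker's inequality, the joint laws of the scores and the transcript differ by $o(1)$ in total variation.

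**Step 4: Optimal stopping.** List the good vectors in order of opening, followed by the unopened ones in order of index. If $G\ge1$, let $J$ be the position of the winner. Success then requires $J\le k$, so either $J\le k'$ or $J>(1-\eta)G$.

In the second experiment, condition on the set of good indices, all other scores, all $g_i$, and the private randomness. Good scores are now learned only by opening. Hence the listed scores are i.i.d., $k'$ is a stopping time for them, and $J$ is uniform. Lemma 3 bounds the probability that $J\le k'$, and $J>(1-\eta)G$ has probability at most $\eta+1/G$.

We have $\mathbb P[G=0]\le e^{-M}$ and $\mathbb E[G^{-1};G\ge1]\le2/M$. Since $H$ is bounded, Step 3 transfers these estimates to the true experiment:

$$p\le E_2(c)+\lambda\,\mathbb EH+\eta+O(1/M)+o(1).$$

Insert (8). Let $n\to\infty$, then $A,M\to\infty$, and finally $\eta\to0$. ∎

### Proof of Theorem 2

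We may assume $\rho\le1/(1-e^{-c})$, since otherwise the bound exceeds one. Any $m$ entries of a vector carry energy at most $\Lambda(m)$. By (2), $(\ln n)\,\mathbb ET/n\le\rho+o(1)$. Apply Lemma 4 and (3). ∎

### Proof of Corollary 1

For a uniformly random order, let $\tilde\Lambda(m)$ be the energy of the first $m$ coordinates, and put $d=\max_m|\tilde\Lambda(m)-m/N|$. The sequence $(\tilde\Lambda(m)-m/N)/(N-m)$ is a martingale, and $\operatorname{Var}\tilde\Lambda(m)\le\sum_jq_j^4$. Apply Doob's inequality for $m\le\lceil N/2\rceil$, and reverse the order for the remaining $m$. By (1),

$$\mathbb Ed=O\Big(\big(\textstyle\sum_jq_j^4\big)^{1/2}\Big)=o(1/\ln n).$$

A bandit algorithm of cost $Q$ therefore has $\mathbb ET=Q/N+o(n/\ln n)$, and Lemma 4 gives the lower bound.

For the upper bound, run Sweep with one shared random order. In the proof of Theorem 1, the success bound, inequality (6) and the analysis of $U$ use only (1). They give success probability at least $P(c)-o(1)$ and $\mathbb ET\le(C(c)+o(1))n/\ln n$. ∎

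### Proof of Theorem 3

Let $b_0=\Lambda_\infty^{-1}(a/(1+a))$. For $b\in(0,1)$, write $t=\Lambda(\lfloor bN\rfloor)$. Let $\epsilon>0$ be a sufficiently small constant, depending on $b$.

*Upper bound.* Take $b>b_0$, so that $\lim1/(1-t)>1+a$. Read the first $\lfloor bN\rfloor$ entries of every vector. Complete those whose partial score exceeds $\epsilon\theta$, and return the best of them. The expected fraction completed is $o(1)$.

An error requires one of two events. Either all scores are below $(1-\epsilon)\theta$, or the remaining entries of some vector contribute at least $(1-2\epsilon)\theta$. For large $n$, their total probability is at most

$$\exp(-n^\epsilon)+n^{1-(1-2\epsilon)^2/(1-t)}=o(n^{-a}).$$

*Lower bound.* Take $b<b_0$. Let $F_i$ be the event that all of the following hold:

- at most $bN$ entries of $v_i$ are read;
- their partial score is at least $-\epsilon\theta$;
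- $v_i$ is not returned;
- all other scores are at most $\theta$.

Condition on the transcript and on the other vectors. On $F_i$, the vector $v_i$ wins with probability at least $\bar\Phi((1+\epsilon)\theta/\sqrt{1-t})$. This is at least $n^{-1-a+\eta}$ for some constant $\eta>0$. These errors are disjoint for different $i$, so $\sum_i\mathbb P[F_i]\le n^{1-\eta}$.

The second condition fails with probability at most $(\epsilon\theta)^{-2}$. The third fails for only one index. The fourth fails with probability at most $n\bar\Phi(\theta)=o(1)$. Hence, in expectation, only $o(n)$ vectors receive at most $bN$ reads. Let $b\to b_0$ in both bounds. ∎

### Proof of Lemma 5

We first record the derivatives of a soft maximum. Let $F=\beta^{-1}\ln\sum_ie^{\beta f_i}$, and let $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to weights proportional to $e^{\beta f_i}$. Along any line,

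$$\begin{aligned}F'&=\langle f'\rangle,\qquad F''=\langle f''\rangle+\beta\operatorname{Var}(f'),\\F'''&=\langle f'''\rangle+3\beta\operatorname{Cov}(f',f'')+\beta^2\big\langle(f'-\langle f'\rangle)^3\big\rangle.\end{aligned}\tag{9}$$

Set $D=(\ln n)^{0.6}$, $\eta=(\ln n)^{-5}$ and $\beta=(\ln n)^7$. Put $f_i=Z_i+\eta Y(b_i)$. Evaluating at $i^*$ gives

$$w+\eta\,\mathbb EY(b_{i^*})\le\mathbb E\max_if_i.\tag{10}$$

**Step 1: Replacement.** We have $(Z_i,b_i)=\sum_jv_{ij}\xi_j$, where the vectors

$$\xi_j=\Big(q_j,\ \big(q_j(\mathbf 1\{|q_j|>s_k\}-t_k)\big)_{k\le K}\Big)$$

are i.i.d. and centered. By the definition of $s_k$, they have the same covariance as $\tilde\xi_j=(g_j,B_j(t_1),\dots,B_j(t_K))$. Here the $g_j$ are standard normals and the $B_j$ are standard Brownian bridges, all independent. Both $\mathbb E\|\xi_j\|_\infty^3$ and $\mathbb E\|\tilde\xi_j\|_\infty^3$ are bounded by absolute constants.

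Move the $j$-th input in a direction $\xi$, and put $a=\|\xi\|_\infty\max_i|v_{ij}|$. Since $\eta D^3\le1$, we have $|f_i'|\le2a$, $|f_i''|\le a^2$ and $|f_i'''|\le a^3$. By (9), $|F'''|=O(\beta^2a^3)$.

Replace each $\xi_j$ by $\tilde\xi_j$ in turn, expanding $F$ to second order around $\xi_j=0$. The first two moments agree, so $\mathbb EF$ changes by $O(\beta^2\gamma)$ in total. Also $0\le F-\max_if_i\le(\ln n)/\beta$. Writing tildes for the replaced quantities, we obtain

$$\mathbb E\max_if_i\le\mathbb E\max_i\tilde f_i+O(\ln^{-6}n).\tag{11}$$

**Step 2: The Gaussian model.** Let $v_*$ be the first maximizer of $g^Tv_i$, and put $\mathbf B_k=(B_j(t_k))_{j\le N}$. The function $Y$ is $D$-Lipschitz in the maximum norm, so

$$\max_i\tilde f_i\le g^Tv_*+\eta Y(\tilde b_*)+\sum_{k\le K}\sum_\pm\max_i\,(g\pm\eta D\mathbf B_k)^T(v_i-v_*).$$

Here we bounded a maximum of nonnegative terms by their sum.

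The bridges are independent of $g$, and hence of $v_*$. Each of the $2K$ terms therefore has expectation

$$w\sqrt{1+\eta^2D^2t_k(1-t_k)}-w\le w\eta^2D^2/8.$$

Given $g$, the vector $\tilde b_*$ is distributed as $\|v_*\|\,(B(t_k))_{k\le K}$. Combine this with (10) and (11), and divide by $\eta$. The error is $O(Kw\eta D^2+1/\ln n)=O(\ln^{-0.3}n)$. ∎

### Proof of Lemma 6

Let $\rho=1-\epsilon/2$ and $R=\lceil w^5\rceil$. For $r\le R$, put $q^{(r)}=\rho q+\sqrt{1-\rho^2}\,g^{(r)}$, with independent standard Gaussian vectors $g^{(r)}$. Let $u_r\in\mathcal S$ be the first winner for $q^{(r)}$.

The function $h$ is $1$-Lipschitz. Given $q^{(r)}$, the variables $q^Tu_r$ and $(q^{(r')})^Tu_r$, for $r'\ne r$, are normal with variance at most one. Their means are $\rho h(q^{(r)})$ and $\rho^2h(q^{(r)})$.

By Gaussian concentration and a union bound, with probability $1-e^{-\Omega(w^2)}$ every $h(q^{(r)})$ is within $\epsilon w/8$ of $w$, and each of these variables is within $\epsilon w/8$ of its conditional mean. On that event,

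$$q^Tu_r\ge(1-\epsilon)w,\qquad (q^{(r')})^Tu_r\le(1-\epsilon/4)w<h(q^{(r')}).$$

The second inequality shows that the $u_r$ are distinct. ∎

### Proof of Theorem 4

Fix $0<\epsilon<1/3$ and put $L=\ln(1/\delta)$. Implied constants may depend on $\epsilon$ and $\delta$. Note that the boundary $\hat\theta t_k/2-L/\hat\theta$ is increasing in $\hat\theta>0$.

*Correctness.* With probability $1-o(1)$ we have $|h(q)-w|\le\epsilon w$, and hence $\hat\theta\le(1+\epsilon)w$. Put

$$\alpha=\frac L{(1+\epsilon)w},\qquad \mu=\frac{(1-3\epsilon)w}2,\qquad \phi(b)=\max_k\big(-b(k)-\mu t_k\big).$$

On this event, abandoning the winner implies $\phi(b_{i^*})\ge\alpha$.

Let $\tilde\phi$ be the corresponding soft maximum with parameter $(\ln K)/(\epsilon\alpha)$, so that $\phi\le\tilde\phi\le\phi+\epsilon\alpha$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Set $Y=\psi((\tilde\phi-\alpha)/(\epsilon\alpha))$. Then

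$$\mathbf 1\{\phi\ge\alpha\}\le Y\le\mathbf 1\{\phi\ge(1-2\epsilon)\alpha\}.$$

By (9) and the chain rule, $Y$ is $O(w\ln K)$-smooth, so Lemma 5 applies for large $n$. For $a>0$, a standard bridge crosses the line $a+\mu t$ with probability $e^{-2a(a+\mu)}\le e^{-2a\mu}$. Scaling the bridge by $\sigma\le1$ can only reduce this. The error probability is therefore at most

$$\delta^{(1-2\epsilon)(1-3\epsilon)/(1+\epsilon)}+o(1).$$

*Cost of the first step.* Put $\vartheta=(1-\epsilon)w$. By Lemma 6 and the random order, with probability $1-e^{-\Omega(w)}$ we have $h(q)\le2w$, and one of the first $\lceil n/(2w)^4\rceil$ vectors has score at least $\vartheta$. The first step then reads all of these vectors, stops after at most $\lceil n/\vartheta^4\rceil$ vectors, and ends with $\hat\theta\ge\vartheta$. Since $n\ge e^{w^2/2}$, this step and the exceptional event together cost $O(nN/w^4)$.

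*Cost of the second step.* By monotonicity of the boundary, it suffices to bound the cost of one fixed vector when $\hat\theta$ is replaced by $\vartheta$. Write $S(k)$ for its partial scores, with $S(0)=0$. Let $k^*$ be the abandonment index, or $K$ if there is none, and put $t^*=t_{k^*}$.

Given all the magnitudes $|q_j|$, the sequence $S(k)$ is a martingale. Expanding fourth moments, and using $\sum_jv_{ij}^4\le\gamma$, gives

$$\mathbb ES(k)^4\le3t_k^2+3\gamma,\qquad \sum_k\mathbb E\big(S(k)-S(k-1)\big)^4\le3/K+3\gamma.$$

As in (6), optional stopping yields

$$\tfrac12\vartheta^2\,\mathbb Et^*\le L+\vartheta(3/K+3\gamma)^{1/4}+\frac{\vartheta^2}{2K}=L+o(1).$$

Let $\bar t$ be the first grid point that is at least $w^{-2+\epsilon}$. For $t_k\ge\bar t$ and large $w$,

$$\mathbb P[t^*>t_k]\le\mathbb P[S(k)>\vartheta t_k/4]=O(w^{-4}t_k^{-2}).$$

Summing over the grid gives $\mathbb E[t^*;\,t^*>\bar t\,]=O(w^{-4}/\bar t\,)=O(w^{-2-\epsilon})$.

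Let $p_k=\mathbb P[|g|>s_k]$. We have both $p_k\le t_k$ and $p_k\le t_k/s_k^2$. Since $s_k^2\sim2\ln(1/t_k)$ as $t_k\to0$, every $k$ with $t_k\le\bar t$ satisfies $s_k^2\ge(2-\epsilon-o(1))\ln w^2$. Therefore

$$\mathbb Ep_{k^*}\le\frac{2L+o(1)}{(2-\epsilon)(1-\epsilon)^2\,w^2\ln w^2}+O(w^{-2-\epsilon}).$$

The number of entries read is $\#\{j:|q_j|>s_{k^*}\}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the $|q_j|$ has expected maximum error $O(N^{-1/2})$. The expected number of reads is thus at most $N\,\mathbb Ep_{k^*}+O(\sqrt N)$.

The last term is negligible. Indeed, let $\sigma=\max_i\|v_i\|_2$. Then $w\le\sigma\sqrt{2\ln n}$, and Hölder's inequality gives $\sigma^3\le\gamma\sqrt N$. Hence $\sqrt N\ge\ln^{18}n$ for large $n$.

Sum over the vectors. The algorithm does not depend on $\epsilon$, so we may let $\epsilon\to0$ in both the error bound and the cost bound. ∎

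### Proof of Corollary 2

Take $N=\lceil\ln^{50}n\rceil$, and divide Gaussian data by $(1+1/\ln n)\sqrt N$. We have $\mathbb E\gamma=O(\ln^{3/2}n/\sqrt N)$. By Markov's inequality and $\chi^2$ concentration, with probability $1-O(\ln^{-3}n)$ the data lie in the unit ball, satisfy $\gamma\le\ln^{-20}n$, and have all pairwise distances $\sqrt2+o(1)$.

On this event, the Sudakov–Fernique comparison with independent normals gives $w^2\sim2\ln n$. Hence (4) holds and $w^2\ln w^2\sim2\ln n\ln\ln n$.

Suppose an algorithm satisfies Theorem 4 with a constant $C'$ in place of $\ln(1/\delta)$. Exceptional datasets add only $O(nN/\ln^3n)$ to its average cost. Averaged over the data and the query, it therefore succeeds with probability at least $P(c)-o(1)$, at cost at most $(C'+o(1))\,nN/(2\ln n\ln\ln n)$.

By Lemma 1, the normalized query has peak factor $2\ln\ln n$ with probability $1-o(1)$. The bound of Theorem 2 is affine in the cost, so we may average it over these queries. This gives $C'\ge C(c)$. ∎
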